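# Optimal Approximation Guarantee for Empirical Risk Minimization with Piecewise-Linear Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In cryptographically private machine learning, a non-linear loss can be enclosed between two piecewise-linear functions made of its tangents and its chords. The secure approximation guarantee (SAG) method of Takada et al. turns such a pair with $K$ pieces into bounds on the true solution. We ask how hard it is to compute the *optimal* bounds, namely the exact range of a linear score over all convex losses between the two functions. We show that the SAG method lies at a computational threshold. Its bounds exceed the optimal ones by $O(1/K)$, and reducing the excess to $c/K$, for a constant $c>0$, is NP-hard. Any smaller excess $\varepsilon$ can be reached in time $2^{O(1/\varepsilon)}$ times a polynomial, and this exponent is optimal under the gap exponential time hypothesis. It is also NP-hard to approximate the length of the optimal interval within a factor $2^{n^{1-\xi}}$, for $n$ training instances and any $\xi>0$. Finally, deciding whether the two functions determine the class of a test instance is complete for the universal theory of the reals.

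## 1 Introduction

Logarithms and exponentials are expensive to evaluate on encrypted data. Secure protocols for empirical risk minimization (ERM) therefore work with an approximation of the loss [2]. The users cannot inspect the data afterwards, so they need a guarantee that comes with the approximate model.

Takada et al. [1] provided such a guarantee with their SAG method. It encloses the loss between a lower surrogate $\phi$, made of tangents, and an upper surrogate $\psi$, made of chords. From these it computes a ball that contains the true solution. A test instance is classified with certainty when its score has the same sign on the whole ball.

This argument uses only that the loss is convex and lies between $\phi$ and $\psi$. Among all guarantees based on this information there is a best one: report the exact range of the score over all such losses. It can decide cases that the ball leaves open. For example, take two positive training instances $(1,0)$ and $(0,1)$. Every strictly decreasing convex loss gives a solution with $w_1=w_2>0$, so the test instance $(1,-1+t)$ is positive for every $t>0$. However, a ball containing two different such solutions also contains points with $w_1<w_2$, and it fails for small $t$.

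Our goal is to determine how close an efficient method can come to the best guarantee. The only unknown is one convex function of one variable, and each candidate loss gives a strongly convex problem, so the task may look easy. The table below summarizes what we prove. The *excess* of a bound is its distance from the optimal bound on the same data.

| Requirement | Cost |
|---|---|
| Excess $O(1/K)$ | Polynomial time, by the SAG method (Proposition 1) |
| Excess $c/K$ | NP-hard (Corollary 4) |
| Excess $\varepsilon\le c/K$ | $2^{O(1/\varepsilon)}\cdot\mathrm{poly}$ (Theorem 2); optimal under Gap-ETH (Corollary 4) |
| Length within a factor $2^{n^{1-\xi}}$ | NP-hard, even for fixed surrogates (Theorem 5) |
| Exact classification | $\forall\mathbb R$-complete (Theorem 6) |

The hardness results rest on two constructions. In the first, a pair of training instances acts as a switch, controlled by whether the unknown loss has a kink at one point. In the second, the area under the derivative of the loss is used to multiply two real numbers.

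The results are worst-case statements about data given in the clear, so they also constrain secure protocols. They concern guarantees that hold for every loss between the surrogates. They do not apply to a method that uses further information about the true loss.

**Notations.** We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\partial u$ for the subdifferential. Inputs are rational numbers written in binary, and poly denotes a polynomial in the input length.

## 2 Preliminaries

### 2.1 Problem statement

**Empirical risk minimization.** For a training set $\{(x_i,y_i)\}_{i\in[n]}$ with $y_i=\pm1$, put $z_i=y_ix_i$. For a convex loss $u:\mathbb R\to\mathbb R$, let
$$w_u=\operatorname*{argmin}_{w}\ \frac12\|w\|^2+\frac1n\sum_{i\in[n]}u(z_i^\top w).$$
A vector $w$ equals $w_u$ if and only if
$$w=-\frac1n\sum_{i\in[n]}\alpha_iz_i\quad\text{for some }\alpha_i\in\partial u(z_i^\top w).\tag{1}$$
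We have fixed the regularization parameter at $\lambda=1$. A general $\lambda$ amounts to rescaling the data, and divides the errors below by $\sqrt\lambda$.

**Piecewise-linear surrogates.** A *table* consists of nodes $T_0<\dots<T_K$, values $\ell_j$ and slopes $a_j$. Its $j$-th *cell* is $[T_{j-1},T_j]$, with width $h_j$ and chord slope $b_j=(\ell_j-\ell_{j-1})/h_j$. We require $a_{j-1}<b_j<a_j$. The lower surrogate is
$$\phi(s)=\max_j\{\ell_j+a_j(s-T_j)\}.$$
The upper surrogate $\psi$ interpolates the points $(T_j,\ell_j)$ linearly and equals $\phi$ outside $[T_0,T_K]$. Continuing a loss linearly outside this range does not change a solution whose scores lie inside it.

A convex function $u$ is *admissible* if $\phi\le u\le\psi$. Equivalently, $u(T_j)=\ell_j$ and $a_j\in\partial u(T_j)$ for all $j$, and every slope of $u$ lies in $[a_0,a_K]$.

For an integer $\Gamma\ge1$, a table is *$\Gamma$-regular* if:

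1. $-\Gamma\le a_0$ and $a_K\le-1/\Gamma$;
2. all of $h_j$, $b_j-a_{j-1}$ and $a_j-b_j$ lie in $[1/(\Gamma K),\Gamma/K]$;
3. at least $K/\Gamma$ cells lie in $[0,\infty)$.

A *regular family* is a sequence of $\Gamma$-regular tables with a common $\Gamma$, one for each $K\ge2$, computable in time polynomial in $K$. For example, tabulate the logistic loss $\log(1+e^{-s})$ at equally spaced nodes of a fixed interval $[-T,T]$, and round to a sufficiently small multiple of $K^{-2}$. This gives a regular family, because the second derivative lies between two positive constants on that interval.

**Optimal guarantee.** Let $\mathcal M=\{w_u:u\text{ admissible}\}$. This set is compact, by the Arzelà–Ascoli theorem and Lemma 7 below. For a test instance $\eta$, the optimal bounds are
$$LB^*=\min_{w\in\mathcal M}\eta^\top w,\qquad UB^*=\max_{w\in\mathcal M}\eta^\top w.$$
An upper bound $U$ is *$\varepsilon$-tight* if $UB^*\le U\le UB^*+\varepsilon$. Whenever we discuss tightness we assume $\|\eta\|\le1$. Lower bounds are obtained by negating $\eta$.

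### 2.2 Hard problems used in the reductions

**Gap-MaxCut.** There are constants $\Delta$ and $\gamma\in(0,1)$ for which the following problem is NP-hard [12, 13, 14]. The input is a graph with $N$ vertices and maximum degree at most $\Delta$, and a number $k\in[0,\Delta N]$. One must distinguish *yes-instances*, whose maximum cut is at least $k+\gamma N$, from *no-instances*, whose maximum cut is at most $k-\gamma N$.

The gap exponential time hypothesis (Gap-ETH) [15, 16] states that, for some constant gap, satisfiable 3-CNF formulas of size $N$ cannot be distinguished in time $2^{o(N)}$ from those in which every assignment violates a constant fraction of the clauses. The standard gap-preserving reductions to bounded-degree MaxCut have linear size. Hence Gap-ETH implies that, for suitable $\Delta$ and $\gamma$, Gap-MaxCut has no $2^{o(N)}$-time algorithm.

**ETR-INV.** The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the real solvability of polynomial systems. The class $\forall\mathbb R$ consists of their complements. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ [17].

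### 2.3 Related works

The SAG ball descends from safe screening and sensitivity bounds [3, 4]. Bounja et al. [5] recently gave exact worst-case bounds for near-minimizers of a surrogate objective in terms of scalar certificates. We ask instead for the optimal bound given the whole training set and both surrogates. To our knowledge, its complexity has not been studied.

Optimizing over all convex functions that match given data is tractable in other settings, such as performance estimation [6] and decision making with an unknown utility [7]. We use the interpolation conditions stated in [6].

The closest hardness result we know is that of Rohn and Kreinovich [8], on exact bounds for linear systems with interval coefficients. There the coefficients vary independently. Here all training instances share one function of one variable. This permits the approximation scheme of Theorem 2, and it requires the reductions to create independent choices inside that function.

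We borrow the matrix that encodes MaxCut from Alon and Naor [9]. Products of matrices with diagonal switches also arise for Lipschitz constants of neural networks [10]. The covering in Theorem 2 is a constructive form of Bronshtein's entropy bound [11]. The role of convex and concave constraints in $\exists\mathbb R$-hardness is studied in [18].

## 3 Computing nearly optimal bounds

Let $\Phi$ and $\Psi$ be the empirical averages of $\phi$ and $\psi$. Theorem 1 of [1] states that, for any $\hat w$ and any subgradient $\nabla\Phi(\hat w)$, the set $\mathcal M$ lies in the ball with center $\frac12(\hat w-\nabla\Phi(\hat w))$ and squared radius
$$\left\|\tfrac12\big(\hat w+\nabla\Phi(\hat w)\big)\right\|^2+\Psi(\hat w)-\Phi(\hat w).$$
The following consequence is our baseline.

**Proposition 1.** *For a $\Gamma$-regular table, the SAG upper bound with $\hat w=w_\phi$ and subgradient $-w_\phi$ is $(\Gamma/K)$-tight.*

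The vector $w_\phi$ solves a convex quadratic program, so it is computable exactly in polynomial time [19]. The next theorem reaches any accuracy, with an exponent that depends on neither the sample size nor the dimension.

**Theorem 2.** *Let $W=(T_K-T_0)(a_K-a_0)$. For every integer $m\ge1$, one can compute in time $2^{O(m)}\mathrm{poly}$ at most $16^m$ points of $\mathcal M$ such that every point of $\mathcal M$ is within distance $\sqrt{9W/8}\,/m$ of one of them. In particular, for a $\Gamma$-regular table, a $(2\Gamma/m)$-tight bound is computable in this time.*

Appendix A proves both statements. The algorithm enumerates a covering of the admissible losses and solves one quadratic program for each member.

## 4 Limits of approximation guarantees with piecewise-linear functions

We treat additive accuracy in §4.1, relative accuracy in §4.2, and exact classification in §4.3.

### 4.1 The threshold at the SAG radius

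**Theorem 3.** *For every $\Gamma$ there is $c_0>0$ with the following property. Given a $\Gamma$-regular table with $K$ cells and a Gap-MaxCut instance with $N$ vertices, one can construct in polynomial time a training set with $n=O(N)$ and a vector $\eta$ with $\|\eta\|\le1$ such that*
$$UB^*\ge\frac{c_0}{K+N}\ \text{ for yes-instances},\qquad UB^*\le-\frac{c_0}{K+N}\ \text{ for no-instances}.$$

Appendix B contains the proof.

**Corollary 4.** *Fix a regular family, and put $c=c_0/2$.*

*(a) Computing a $(c/K)$-tight bound is NP-hard.*

*(b) Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time verifier with polynomial-size witnesses accepts every input with $UB^*\le-c/K$ and rejects every input with $UB^*\ge0$.*

*(c) Under Gap-ETH, a $(c/m)$-tight bound, for $m\ge K$, cannot be computed in time $2^{o(m)}\mathrm{poly}$. This holds when $K=m$, and also for each fixed $K$.*

*Proof.* Apply Theorem 3 with $m=N$ and $K\le N$, taking $K=N$ for (a) and (b). A $(c/N)$-tight bound is positive for yes-instances and nonpositive for no-instances, which gives (a) and (c). A verifier as in (b) would give short witnesses for the no-instances of an NP-hard problem. ∎

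Thus, unless $\mathrm P=\mathrm{NP}$, the worst-case excess of the SAG method is optimal up to a constant factor among polynomial-time methods. By (b), supplying well-chosen approximate solutions or other short auxiliary data does not remove the obstacle. By (c), the exponent in Theorem 2 is optimal.

### 4.2 The length of the interval

One might still hope for an interval that is short whenever the optimal interval is short. The next theorem excludes this.

**Theorem 5.** *Fix $\xi\in(0,1)$ and any table that has $a_K<0$ and a cell in $[0,\infty)$. It is NP-hard to approximate $UB^*-LB^*$ within a factor $2^{n^{1-\xi}}$.*

Appendix B proves this as well. Apart from the losses they construct, the proofs of Theorems 3 and 5 use only convexity and the slope range $[-\Gamma,-1/\Gamma]$. Both theorems therefore remain true for any larger class of convex losses with slopes in that range, such as one obtained by rounding the surrogates outwards.

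### 4.3 Exact classification

**Theorem 6.** *Given a table, a training set and $\eta$, deciding whether $\eta^\top w<0$ for all $w\in\mathcal M$ is $\forall\mathbb R$-complete. It remains so when the table is taken from any one regular family.*

Appendix C contains the proof. Consequently, unless $\mathrm{NP}=\exists\mathbb R$, even the fact that a test instance is *not* certainly negative has no short witness in general.

## 5 Conclusions

We determined the cost of extracting the optimal guarantee from a tangent–chord pair of surrogate losses. The SAG method attains excess $O(1/K)$ in polynomial time. A sufficiently large constant-factor improvement is NP-hard, and under Gap-ETH each smaller excess $\varepsilon$ costs $2^{\Theta(1/\varepsilon)}$. In the worst case, it is therefore much cheaper to enlarge the table than to make full use of a given one.

We did not optimize the constants, and we report no experiments. The best constant attainable in polynomial time, and the complexity for random training sets, remain open.

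## Appendix

We use two elementary facts throughout.

*Normalized cells.* Subtracting the tangent at $T_{j-1}$ and rescaling both axes turns cell $j$ into $[0,1]$. The admissible restrictions to the cell become the convex functions with slopes in $[0,1]$, $u(0)=0$ and $u(1)=S$, where $S=(b_j-a_{j-1})/(a_j-a_{j-1})\in(0,1)$. The restrictions to different cells can be chosen independently.

*Rational factorization.* A positive rational $p/q=pq/q^2$ is a sum of polynomially many rational squares, read off from the binary expansion of $pq$. Together with the $LDL^\top$ decomposition, this writes any rational positive definite matrix as $ZZ^\top$, with $Z$ rational, in polynomial time.

### A. Proofs of Proposition 1 and Theorem 2 (nearly optimal bounds)

**Lemma 7.** *If $u_1,u_2$ are convex and $0\le u_1-u_2\le\delta$, then $\|w_{u_1}-w_{u_2}\|^2\le\delta$.*

*Proof.* Let $J_1,J_2$ be the two objectives. Adding their strong convexity inequalities gives
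$$\|w_{u_1}-w_{u_2}\|^2\le(J_1-J_2)(w_{u_2})-(J_1-J_2)(w_{u_1})\le\delta.\qquad∎$$

*Proof of Proposition 1.* By (1), $-w_\phi$ is a subgradient of $\Phi$ at $w_\phi$. The ball then has center $w_\phi\in\mathcal M$ and squared radius at most $\max(\psi-\phi)$. In a normalized cell the largest gap is $S(1-S)\le1/4$. In the original coordinates it is at most $h_j(a_j-a_{j-1})/4\le\Gamma^2/(2K^2)$. ∎

*Proof of Theorem 2.* Subtract the tangent at $T_0$ and rescale, so that $[T_0,T_K]$ becomes $[0,1]$ and the slopes lie in $[0,1]$. Differences of function values are divided by $W$.

For an admissible $u$, consider its Moreau envelope
$$F(t)=\min_s\{u(s)+(s-t)^2/2\}.$$
It is convex, its derivative is 1-Lipschitz, and it vanishes for $t\le0$. Put $N_j=\lfloor m^2F(j/m)\rfloor$ for $-1\le j\le2m$, so that $N_{-1}=N_0=0$. The second differences of $m^2F(j/m)$ lie in $[0,1]$. Hence those of $N_j$ lie in $\{-1,0,1,2\}$. There are $16^m$ integer sequences with these properties, and we enumerate all of them.

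For each sequence, define on $[0,1]$
$$P(s)=\max_{0\le j\le2m}\{N_j/m^2-(s-j/m)^2/2\},$$
and let $\check P$ be the greatest convex minorant of $P$. The function $P$ is concave between consecutive rational breakpoints. So $\check P$ is the lower convex hull of at most $2m+2$ rational points. Discard the sequence unless $\check P\le\psi$ on $[0,1]$. Otherwise, let $\hat u=\max(\phi,\check P)$ on $[0,1]$ and $\hat u=\phi$ elsewhere. This loss is admissible and piecewise linear. We compute $w_{\hat u}$ by convex quadratic programming [19].

Suppose now that the sequence comes from $u$. Fix $s\in[0,1]$ and $\alpha\in\partial u(s)$. The function $t\mapsto F(t)-(s-t)^2/2$ attains its maximum $u(s)$ at $t=s+\alpha\in[0,2]$, and its derivative is 1-Lipschitz. At the nearest point $j/m$ it is therefore at least $u(s)-1/(8m^2)$. Allowing for the rounding,
$$u-\frac9{8m^2}\le P\le u\quad\text{on }[0,1].$$
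The left side is convex, so $\check P$ satisfies the same inequalities. The sequence is thus retained, and $0\le u-\hat u\le9W/(8m^2)$ in the original coordinates. Lemma 7 gives the distance bound.

For a regular table, $W\le\Gamma^2$. Adding $2\Gamma/m$ to the largest computed score gives the required upper bound. ∎

### B. Proofs of Theorems 3 and 5 (simulating switches by one loss)

A *network* is a list of rational vectors $e_0,e_1,\dots,e_M$ with $M\ge1$. For $j\in[M]$, we call $e_j^\top v$ the *value of switch $j$*. A *state with input $g>0$* is a pair $(v,f)$ satisfying
$$v=ge_0-\sum_{j\in[M]}f_je_j,\qquad f_j\cdot e_j^\top v\ge0\quad(j\in[M]).$$
The state is *Boolean* if all these products are zero. The network is *bounded* if every state satisfies $|f_j|,|e_j^\top v|\le2g$ for $j\in[M]$, and $|e_0^\top v|\le3Mg$.

**Lemma 8.** *From a $\Gamma$-regular table and a bounded network, one can compute in polynomial time a training set with $n=2M+1$ and a rational number*
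$$g_0\ge\frac{c_1}{(K+M)\sqrt M},$$
*where $c_1>0$ depends only on $\Gamma$. Writing $w=(\bar w,v)$, they satisfy:*

*(i) for every admissible $u$, the $v$-part of $w_u$ belongs to a state with input in $[g_0/\Gamma^2,\Gamma^2g_0]$;*

*(ii) for every Boolean state $(v,f)$ with input $g_0$, some admissible $u$ has $v$ as the $v$-part of $w_u$.*

*Proof.* **A family of losses.** Put $\mu=\Gamma^{-2}$. On cell $j$ define
$$u_0(s)=\psi(s)-\mu(s-T_{j-1})(T_j-s),$$
and let $u_0=\phi$ outside $[T_0,T_K]$. The slopes at the ends of the cell are $b_j\mp\mu h_j$. Since $\mu h_j\le1/(\Gamma K)$, the loss $u_0$ is admissible.

Split every cell into $\kappa=\lceil\Gamma(M+1)/K\rceil$ equal subcells. Each has width at least $h=1/(\Gamma K\kappa)$, and $hM\le1$. Choose $M+1$ subcells in $[0,\infty)$, numbered $0,\dots,M$. Let $\bar s_j>0$ be the midpoint of subcell $j$, and put $\bar\alpha_j=u_0'(\bar s_j)<0$.

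On each chosen subcell we may independently replace the parabola in one of two ways, and the loss stays admissible:

- Replace it by its *chord*. Then $\bar\alpha_j$ is a subgradient on all of $[\bar s_j-h/2,\bar s_j+h/2]$.
- Replace it by the maximum of its two end *tangents*. Then the subdifferential at $\bar s_j$ contains $[\bar\alpha_j-\mu h,\bar\alpha_j+\mu h]$.

**The training set.** Put $\rho=\lceil\sqrt n\rceil$, so that $n\le\rho^2\le2n$, and put $\zeta=\mu h\rho/(8\Gamma)$. Choose a rational vector $\pi$ with
$$\|\pi\|^2=-\frac1n\Big(\bar s_0\bar\alpha_0+2\sum_{j\in[M]}\bar s_j\bar\alpha_j\Big)>0.$$
The training instances are
$$z_0=\Big(\frac{\bar s_0\pi}{\|\pi\|^2},\ \zeta e_0\Big),\qquad z_j^\pm=\Big(\frac{\bar s_j\pi}{\|\pi\|^2},\ \pm\rho e_j\Big)\quad(j\in[M]).$$
Put $g_0=-\zeta\bar\alpha_0/n$. Then
$$\frac{h}{8\Gamma^4\sqrt n}\le g_0\le\frac{\mu h\rho}{8n}.$$
Since $K\kappa\le K+\Gamma(M+1)$, this gives the stated lower bound on $g_0$.

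**Proof of (i).** Take the subgradients in (1), and set
$$g=-\zeta\alpha_0/n,\qquad f_j=\rho(\alpha_j^+-\alpha_j^-)/n.$$
The $v$-part of (1) is the state equation. The scores of $z_j^+$ and $z_j^-$ differ by $2\rho e_j^\top v$, so monotonicity of $\partial u$ gives $f_j\cdot e_j^\top v\ge0$. The range of $g$ follows from $\alpha_0,\bar\alpha_0\in[-\Gamma,-1/\Gamma]$.

**Proof of (ii).** Use the chord on subcell $0$ and on every subcell $j$ with $f_j=0$. Use the tangents on the other chosen subcells. Put
$$w=(\pi,v),\qquad\alpha_0=\bar\alpha_0,\qquad\alpha_j^\pm=\bar\alpha_j\pm\frac{nf_j}{2\rho}.$$
The linear equation in (1) holds by the choice of $\pi$ and by the state equation. The scores are $\bar s_0+\zeta e_0^\top v$ and $\bar s_j\pm\rho e_j^\top v$. Boundedness gives
$$\zeta|e_0^\top v|\le\frac{3Mh^2}{32}\le\frac h2,\qquad\rho|e_j^\top v|\le\frac h2,\qquad\frac{n|f_j|}{2\rho}\le\mu h.$$
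So $\alpha_0$ is a valid subgradient, and so is $\alpha_j^\pm=\bar\alpha_j$ when $f_j=0$. If $f_j\ne0$, then $e_j^\top v=0$. Both scores then equal $\bar s_j$, where the kink contains $\alpha_j^\pm$. Hence (1) holds. ∎

We next arrange the switches in layers. Let $L\ge2$, and let $A_l\in\mathbb Z^{D_l\times D_{l-1}}$, for $2\le l\le L$, have absolute row and column sums at most $R$. Let $0<\theta\le1/(4R)$ be rational. Write $v=(v^0,v^1,\dots,v^L)$, with $v^0\in\mathbb R^{D_1}$ and $v^l\in\mathbb R^{D_l}$. Take $e_0=(\mathbf 1,\mathbf 1,0,\dots,0)$. The switch values of layer 1 are the entries of $v^1$. Those of layer $l\ge2$ are the entries of $\theta A_lv^{l-1}-v^l$.

**Lemma 9.** *This network is bounded. Every state has $v^0=g\mathbf 1$, and there are diagonal matrices $Q_l$ with entries in $[0,1]$ such that*
$$\left|\frac{\mathbf 1^\top v^L}{\theta^{L-1}g}-\Pi\right|\le2\theta^2(2R)^{L+1}D_L,\qquad\Pi:=\mathbf 1^\top Q_LA_L\cdots Q_2A_2Q_1\mathbf 1.\tag{2}$$
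*Conversely, for every $g>0$ and all diagonal $0/1$ matrices $Q_l$, some Boolean state satisfies (2).*

*Proof.* Let $f^l$ be the part of $f$ in layer $l$. Put $r^l=\theta A_{l+1}^\top f^{l+1}$ for $l<L$, and $r^L=0$. The state equation reads
$$v^0=g\mathbf 1,\qquad v^1=g\mathbf 1-r^1-f^1,\qquad v^l=f^l-r^l\quad(l\ge2).$$
Put $t^1=g\mathbf 1-r^1$, and $t^l=\theta A_lv^{l-1}+r^l$ for $l\ge2$. For each switch, $f_j$ and its value have a nonnegative product and add up to the corresponding entry of $t^l$. Hence $v^1=Q_1t^1$ and $f^l=Q_lt^l$ for $l\ge2$, with $Q_l$ as stated. This gives
$$v^1=gQ_1\mathbf 1-Q_1r^1,\qquad v^l=\theta Q_lA_lv^{l-1}-(I-Q_l)r^l.\tag{3}$$

Let $\beta=\theta R\le1/4$. We show $\|r^l\|_\infty\le2\beta^2\|v^l\|_\infty$ by downward induction, starting from $r^L=0$. If it holds for some $l\ge2$, then (3) gives $\|v^l\|_\infty\le2\beta\|v^{l-1}\|_\infty$. It follows that $\|t^l\|_\infty\le2\beta\|v^{l-1}\|_\infty$, and so
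$$\|r^{l-1}\|_\infty\le\beta\|f^l\|_\infty\le2\beta^2\|v^{l-1}\|_\infty.$$
For $l=1$ we obtain $\|v^1\|_\infty,\|t^1\|_\infty\le2g$. Therefore
$$\|v^l\|_\infty,\ \|t^l\|_\infty\le2(2\beta)^{l-1}g,\qquad\|r^l\|_\infty\le4\beta^2(2\beta)^{l-1}g.$$
In particular the network is bounded.

By upward induction in (3), $v^l$ differs from $\theta^{l-1}g\,Q_lA_l\cdots Q_2A_2Q_1\mathbf 1$ by at most $8\beta^2(2\beta)^{l-1}g$ in each entry. Summing the entries for $l=L$ gives (2).

For the converse, call a switch *closed* if it lies in layer 1 and has entry $0$ in $Q_1$, or lies in a later layer and has entry $1$ in $Q_l$. Let $v$ be the orthogonal projection of $ge_0$ onto the subspace where all closed switches have value zero. Then $ge_0-v$ is a combination of the closed $e_j$. This gives a Boolean state satisfying $v^1=Q_1t^1$ and $f^l=Q_lt^l$ for the given matrices. ∎

For a graph with at least one edge, let $A$ have one column for each vertex and two rows for each edge $\{i,j\}$, representing $p_i-p_j$ and $p_j-p_i$. Let $C$ be the size of a maximum cut. As in [9], with all entries of $p$ and $q$ ranging over $[0,1]$,
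$$\max_{p,q}q^\top Ap=\max_p\sum_{\{i,j\}}|p_i-p_j|=C,\qquad\min_{p,q}q^\top Ap=-C.\tag{4}$$
The maximum is attained at $0/1$ vectors by convexity. The minimum follows by exchanging the two rows of each edge.

*Proof of Theorem 3.* Apply Lemmas 8 and 9 with $L=2$, $A_2=A$, $R=2\Delta$, and a rational constant $0<\theta\le\sqrt\gamma/(16\Delta^2)$. Then $N\le M\le(\Delta+1)N$, and the right side of (2) is at most $\gamma N/2$. Put $\nu=\lceil\sqrt{2\Delta N}\rceil$, and define $\eta$ by
$$\eta^\top w=\frac1\nu\Big(\mathbf 1^\top v^2-\frac{\theta k}N\,\mathbf 1^\top v^0\Big).$$
Then $\|\eta\|\le1$. For every state, (2) gives
$$\big|\nu\,\eta^\top w-\theta g(\Pi-k)\big|\le\theta g\gamma N/2.$$

For a no-instance, (4) gives $\Pi\le k-\gamma N$. By Lemma 8(i), every admissible loss has
$$\eta^\top w_u\le-\frac{\theta\gamma Ng_0}{2\nu\Gamma^2}.$$
For a yes-instance, some $0/1$ choice gives $\Pi\ge k+\gamma N$. By Lemma 8(ii), some admissible loss has
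$$\eta^\top w_u\ge\frac{\theta\gamma Ng_0}{2\nu}.$$
The lower bound on $g_0$ shows that both margins are at least a constant multiple of $1/(K+N)$. ∎

*Proof of Theorem 5.* The table is $\Gamma$-regular for some $\Gamma$. Given a Gap-MaxCut instance, put $t=N^{\lceil2/\xi\rceil}$ and $L=2t$. Let $A_l=A$ for even $l$, and let $A_l$ be an all-ones matrix for odd $l$. Then $\Pi$ is a product of $t$ independent factors of the form $q^\top Ap$. By (4), $|\Pi|\le C^t$, and both values $\pm C^t$ are attained at $0/1$ matrices.

Choose $\theta$, with polynomially many bits, so that the right side of (2) is at most $1/2$. Let $\eta^\top w=\mathbf 1^\top v^L$. Lemmas 8 and 9 give
$$C^t\le\frac{UB^*-LB^*}{\theta^{L-1}g_0}\le3\Gamma^2C^t.$$
Here $n=O(tN)$. An approximation of the length within a factor $2^{n^{1-\xi}}$ therefore determines $C$ within a factor
$$\big(3\Gamma^2\,2^{O(n^{1-\xi})}\big)^{1/t}=2^{O(N/t^\xi)}=1+O(1/N).$$
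For large $N$ this decides the instance. ∎

### C. Proof of Theorem 6 (multiplication inside a cell)

We show that the existence of $w\in\mathcal M$ with $\eta^\top w\ge0$ is $\exists\mathbb R$-complete.

**Membership.** Introduce variables $w$, slopes $\alpha_i\in[a_0,a_K]$, and loss values at the scores $z_i^\top w$. Require $\eta^\top w\ge0$ and the linear equation in (1). Together with the table, we have $n+K+1$ triples of a point, a value and a slope. Require the affine function of each triple to lie weakly below the value of every triple at that triple's point.

These polynomial conditions are necessary. They are also sufficient, because the maximum of the affine functions is then an admissible loss with the prescribed subgradients.

For hardness we need the following lemma.

**Lemma 10.** *In a normalized cell, let $0=s_0<s_1<\dots<s_k<s_{k+1}=1$ and $0<\alpha_1<\dots<\alpha_k<1$. An admissible $u$ with $\alpha_i\in\partial u(s_i)$ for all $i\in[k]$ exists if and only if $I_-\le S\le I_+$, where*
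$$I_-=\sum_{i\in[k]}\alpha_i(s_{i+1}-s_i),\qquad I_+=\sum_{i\in[k]}\alpha_i(s_i-s_{i-1})+1-s_k.$$

*Proof.* The derivative of $u$ has integral $S$. It lies between the lowest and the highest monotone staircase through the given points, whose integrals are $I_-$ and $I_+$. Conversely, a convex combination of these staircases has integral $S$ and is the derivative of a suitable $u$. ∎

**A product inequality.** In a normalized cell, put
$$\bar\alpha_2=\frac{1+S}2,\quad\bar\alpha_1=\frac{\bar\alpha_2}2,\quad\omega=\frac S{\bar\alpha_2},\quad\bar l_1=\omega(1-\omega),\quad\bar l_2=\omega-\frac{\bar l_1}2.$$
Then $\bar l_1,\bar l_2>0$, $\bar l_1+\bar l_2<1$ and $\bar\alpha_1\bar l_1+\bar\alpha_2\bar l_2=S$. For $p,q,r\in[-2,2]$ and a small $\varepsilon>0$, define two points $(s_1,\alpha_1)$ and $(s_2,\alpha_2)$ by
$$\begin{aligned}\alpha_1&=\bar\alpha_1+\varepsilon p,& s_2-s_1&=\bar l_1+\varepsilon q,\\ \alpha_2&=\bar\alpha_2,& 1-s_2&=\bar l_2-\frac{\varepsilon\bar l_1p+\varepsilon\bar\alpha_1q+\varepsilon^2r}{\bar\alpha_2}.\end{aligned}\tag{5}$$
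They depend affinely on $(p,q,r)$, and expansion gives
$$I_-=S+\varepsilon^2(pq-r).$$
For small $\varepsilon$ the points are ordered as in Lemma 10, and $S<I_+$. So they are compatible with an admissible loss exactly when $pq\le r$.

Take an ETR-INV instance, and replace each equation $xy=1$ by $x\cdot y\le1$ and $(-x)\cdot y\le-1$. We obtain linear conditions, including the bounds $[1/2,2]$, and product inequalities $pq\le r$. Take a table from the regular family with enough cells in $[0,\infty)$ for the construction below. A linear number suffices.

**Linear inequalities.** Reserve the last cell, and let $\tau\in(T_{K-1},T_K)$ be the point where its two tangents cross. For every admissible $u$ and every $\alpha\in\partial u(s)$,
$$\alpha\le a_K,\qquad\text{and}\qquad\alpha=a_K\ \Longrightarrow\ s\ge\tau.\tag{6}$$
Indeed, $\alpha=a_K$ forces $u(s)$ onto the last tangent, which lies strictly below $\phi$ for $s<\tau$. Conversely, if $u=\phi$ on the last cell, then $a_K\in\partial u(s)$ for all $s\ge\tau$.

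**The training instances.** Each instance receives a base point $(\bar s_i,\bar\alpha_i)$, now in the original coordinates. We write its slope as $\alpha_i=\bar\alpha_i+\delta_i$. There are four kinds.

- Each product inequality has its own cell and two *probes*. Their base points are given by (5) with $\varepsilon=0$.
- There is one *free* instance for each variable, and one free instance $i'$ for each probe $i$. Each has its own cell, with base point (midpoint, chord slope). This point satisfies Lemma 10 strictly, since $S/2<S<(1+S)/2$.
- One *ground* instance, with index $0$, has base point $((\tau+T_K)/2,\ a_K)$.
- A set $\mathcal C$ of *constraint* instances is defined next.

Put $\Lambda=3+T_K/|a_K|$. Represent each variable by $x_j=\delta_j/\varepsilon$, where $j$ is its free instance. Impose the linear conditions of the ETR-INV instance. For each probe $i$, also require that
$$(\bar s_i-\Lambda\delta_i-\delta_{i'},\ \bar\alpha_i+\delta_i)$$
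be the point prescribed by (5). All these requirements are affine in the deviations of the probes and the free instances. Write them as
$$g_k^\top\delta\le\beta_k\qquad(k\in\mathcal C),\tag{7}$$
scaled so that $\|g_k\|_1\le1/|\mathcal C|$ and $|\beta_k|<\min(\tau,T_K-\tau)$. Constraint instance $k$ has base point $(\tau+\beta_k,\ a_K)$.

**The Gram matrix.** Define a symmetric matrix $G'$ on the instances other than the ground. Its diagonal is $\Lambda$. The entry between a probe $i$ and $i'$ is $1$. The entries between $k\in\mathcal C$ and the probes and free instances are given by $g_k$. All other entries are zero. The off-diagonal absolute row sums are at most $2$, so $G'\succeq(\Lambda-2)I$.

Every base point has $0<\bar s_i\le T_K$ and $\bar\alpha_i\le a_K<0$. Hence $E=-\bar s^\top\bar\alpha$ is positive, and $\|\bar s\|^2/E\le T_K/|a_K|$. Let a prime on a vector denote deletion of the ground coordinate. Define
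$$G=\frac{\bar s\bar s^\top}E+P^\top\Big(G'-\frac{\bar s'\bar s'^\top}E\Big)P,\qquad P\delta=\delta'-\frac{\delta_0}{a_K}\bar\alpha'.$$
The matrix in parentheses is positive definite, and $\ker P$ is spanned by $\bar\alpha$. It follows that $G$ is positive definite, has $G'$ as a principal block, and satisfies $G\bar\alpha=-\bar s$.

Append one more instance $\star$, with diagonal entry $T_K/|a_K|$ and zero off-diagonal entries. Take the $z_i$ to be the rows of a rational matrix $Z$ with $ZZ^\top=nG$, where $G$ now denotes the enlarged matrix. Condition (1) becomes
$$s=-G\alpha,\qquad\alpha_i\in\partial u(s_i).$$
For $\star$, monotonicity shows that the unique solution is $(T_K,a_K)$, whatever the admissible loss. For the other instances the linear equation reads $s=\bar s-G\delta$.

Since $\alpha=-G^{-1}Zw$, we can compute a rational $\eta$ such that
$$\eta^\top w=\sum_{k\in\mathcal C\cup\{0\}}(\alpha_k-\alpha_\star)=\sum_{k\in\mathcal C\cup\{0\}}\delta_k.$$
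By (6), every term of this sum is nonpositive.

**The choice of $\varepsilon$.** For $\varepsilon\le1$, every solution of (7) has entries at most $B\varepsilon$ in absolute value. Here $B$ is computable, has polynomially many bits, and does not depend on $\varepsilon$. The entries of $G'$ have a bound of the same kind. So do the entries between the ground and the other instances, by $G\bar\alpha=-\bar s$.

We can therefore choose $\varepsilon$, with polynomially many bits, so that three conditions hold whenever $\delta$ satisfies (7) and vanishes on $\mathcal C\cup\{0\}$:

- the probes satisfy the strict inequalities noted after (5);
- the free instances satisfy the conditions of Lemma 10;
- the ground score exceeds $\tau$.

**Correctness.** Suppose that $\eta^\top w_u\ge0$ for an admissible $u$. Then $\delta_k=0$ on $\mathcal C\cup\{0\}$. For $k\in\mathcal C$, (6) gives
$$\tau\le s_k=\tau+\beta_k-g_k^\top\delta,$$
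so (7) holds. The probes have scores $\bar s_i-\Lambda\delta_i-\delta_{i'}$, and hence occupy the points (5). Lemma 10 gives all the product inequalities. Thus $x$ solves the ETR-INV instance.

Conversely, let $x$ be a solution. It determines deviations of the probes and the free instances that satisfy (7). Put $\delta_k=0$ on $\mathcal C\cup\{0\}$, and $s=\bar s-G\delta$. Fill the cells of the probes and the free instances using Lemma 10, and take $u=\phi$ elsewhere. The constraint and ground scores are at least $\tau$, so $a_K$ is a subgradient at each of them. Hence (1) holds and $\eta^\top w_u=0$. ∎
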